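# SHARP MIXING CONDITIONS FOR THE ORACLE PROPERTY OF LOCAL LINEAR SMOOTH BACKFITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much mixing the local linear smooth backfitting estimator of Mammen, Linton and Nielsen needs. The data are stationary with strong mixing coefficients $\alpha(l)\to0$, and the bandwidth has order $n^{-1/5}$. The components are twice continuously differentiable, and the design density is bounded below on a cube and has Lipschitz bivariate marginals. If $\alpha(l)=o(l^{-1/4})$, then with probability tending to one the estimator is unique and the algorithm converges geometrically. The estimator is uniformly equivalent to the oracle under a condition linking $\alpha$ to the error tails, which for bounded errors reads $\alpha(l)=o(l^{-2/3})$. Under local moment conditions of order $\theta>2$, the usual normal limit holds if $\alpha(l)=o(l^{-a})$ with $a=\min\{4,(2\theta-2)/(\theta-2)\}$. All three conditions are sharp. For martingale difference errors with local moments of order $\theta>2$, and bounded densities of lagged pairs of covariates, the normal limit holds with empirical centering and with no mixing rate at all.

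*Key words and phrases.* Additive models, backfitting, oracle property, strong mixing, uniform law of large numbers.

## 1. Introduction

In an additive model one hopes to estimate each component as well as an oracle who knows the others. Mammen, Linton and Nielsen (1999), cited below as MLN, showed that local linear smooth backfitting does this. Their main result, Theorem 4′, delivers three conclusions: existence and geometric convergence of the algorithm, a uniform oracle expansion, and a normal limit. It covers strongly mixing time series, but only if mixing is fast. For $\alpha(l)=l^{-a}$, their condition (B7) forces $a>12$, however many moments the errors have. The restriction comes from the uniform rates for kernel estimates of Masry (1996b), on which their proof relies.

The later work on dependent data that we know of also assumes fast mixing. Vogt (2012) treats smooth backfitting in the wider class of locally stationary models and requires $a>\max\{4,(3\theta+2)/(\theta-2)\}$ when the errors have $\theta$ moments. Wang and Yang (2007) prove the oracle property of a two-step estimator under geometric mixing. The refined expansions of Jeon, Lee, Mammen and Park (2022), Hiabu, Mammen and Meyer (2022) and Kim and Choi (2026) are for independent data.

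Here we keep the estimator of MLN and find a sharp mixing condition for each of the three conclusions. Under the regularity conditions (S1)–(S3) below, the results are these.

1. Existence, uniqueness and geometric convergence hold if $\alpha(l)=o(l^{-1/4})$.
2. The uniform oracle expansion holds under condition (6) below. For $\alpha(l)=O(l^{-a})$ and errors with $\theta$ moments, it suffices that $2/a+5/\theta\le3$. The mixing coefficients need not be summable.
3. Under local moment conditions of order $\theta>2$, the normal limit holds if $\alpha(l)=o(l^{-a(\theta)})$, where
$$a(\theta)=\min\{4,(2\theta-2)/(\theta-2)\}.$$

The first and third statements become false if $o$ is replaced by $O$. The second fails for every pair of mixing and tail bounds that violates (6).

More is true for martingale difference errors, as in autoregression. If they have finite variance and lagged pairs of covariates have bounded densities, then existence, geometric convergence and pointwise oracle equivalence need *no mixing rate*. Under a local moment condition neither does the normal limit, provided the target is centered in the same way as the estimator.

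The proofs replace sharp uniform rates by laws of large numbers in Hilbert spaces. Lemma 1 is a variant of results of Rio (1995) and Dedecker and Merlevède (2007), and uses their truncation and blocking method. The rate-free results rest on Lemma 3, a uniform law of large numbers over polynomially many bounded functions under arbitrarily slow strong mixing. Rate-free uniform laws are known under the stronger assumption of absolute regularity [Nobel and Dembo (1993)], but we have not seen Lemma 3 elsewhere. The operator formulation is that of MLN, and a linear expansion related to Lemma 4(iii) appears in Mammen and Park (2005).

Our sharpness statements concern this estimator, not all estimators. We do not seek minimal smoothness of the design, and for independent data Hiabu, Mammen and Meyer (2022) assume less in that respect.

Section 2 defines the estimator. Section 3 analyzes it under two high level conditions, Section 4 verifies them, and Section 5 states the counterexamples. The proofs are collected in the Appendix.

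## 2. The estimator as a projection

Let $(X^i,Y^i)$, $i\in\mathbb Z$, be strictly stationary, with $X^i\in\mathbb R^d$ and $d\ge2$ fixed. For $l\ge1$, let $\alpha(l)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over events $A$ determined by the times $i\le0$ and $B$ determined by the times $i\ge l$. We always assume that $\alpha(l)\to0$.

As in MLN, only observations in the unit cube are used. Put
$$P_ng=\frac1n\sum_{i=1}^n\mathbf 1(X^i\in[0,1]^d)\,g(X^i,Y^i),\qquad Pg=E\,P_ng .$$
On the cube write $Y=m_1(X_1)+\dots+m_d(X_d)+\varepsilon$, with the intercept absorbed in the components. Off the cube set $\varepsilon=0$. The following conditions are in force throughout.

**(S1)** The kernel $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$, and $n^{1/5}h\to c_h\in(0,\infty)$.

**(S2)** On the cube, $X$ has a density $q$ that is bounded away from zero. Its bivariate marginals $q_{jk}$, obtained by integrating the other variables over $[0,1]$, are Lipschitz. The univariate marginals are denoted by $q_j$.

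**(S3)** Each $m_j$ is twice continuously differentiable on $[0,1]$, $E|\varepsilon|<\infty$, and $E[\varepsilon\mid X_j]=0$ for each $j$.

Let $\mu_r=\int t^rK(t)\,dt$ and $e=(1,0)^T$. For $x,u\in[0,1]$ define
$$K_h(x,u)=\frac{K((x-u)/h)}{\int_0^1K((y-u)/h)\,dy},\qquad v(x,u)=\Big(1,\frac{u-x}h\Big)^T,\qquad w=K_h\,v .$$
Let $\mathscr H$ be the Hilbert space of tuples $f=(f_1,\dots,f_d)$ of square integrable maps $[0,1]\to\mathbb R^2$. Smooth backfitting projects the data onto $\mathscr H$ by minimizing
$$P_n\int\Big\{Y-\sum_jv(x_j,X_j)^Tf_j(x_j)\Big\}^2\prod_jK_h(x_j,X_j)\,dx. \tag{1}$$
The criterion does not change along $\mathscr N=\{(c_1e,\dots,c_de):\sum_j c_j=0\}$. Define
$$\hat V_{j,r}(x)=P_n\Big[K_h(x,X_j)\Big(\frac{X_j-x}h\Big)^r\Big],\qquad \hat M_j=\begin{pmatrix}\hat V_{j,0}&\hat V_{j,1}\\ \hat V_{j,1}&\hat V_{j,2}\end{pmatrix},$$
$$\hat S_{jk}(x,y)=P_n[w(x,X_j)w(y,X_k)^T],\qquad \hat R_j[z](x)=P_n[w(x,X_j)z],$$
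where $z$ stands for any responses $z^1,\dots,z^n$. On $\mathscr H$ put
$$(\hat Mf)_j=\hat M_jf_j,\qquad (\hat Tf)_j=\sum_{k\ne j}\int\hat S_{jk}(\cdot,y)f_k(y)\,dy,\qquad \hat A=\hat M+\hat T .$$
The same symbols without hats are defined with $P$ in place of $P_n$. The minimizers $\tilde f$ of (1) are the solutions of
$$\hat A\tilde f=\hat R[Y]. \tag{2}$$
One backfitting cycle replaces $f_j$ by $\hat M_j^{-1}\{\hat R_j[Y]-(\hat Tf)_j\}$, successively for $j=1,\dots,d$.

The oracle uses the univariate local linear fit $\ddot f_j=\hat M_j^{-1}\hat R_j[m_j(X_j)+\varepsilon]$. With the probability density $\hat p_j=\hat V_{j,0}/P_n1$, the estimator of MLN and the centered oracle are
$$\tilde m_j=e^T\tilde f_j-\int e^T\tilde f_j\,\hat p_j,\qquad \ddot m_j=e^T\ddot f_j-\int e^T\ddot f_j\,\hat p_j . \tag{3}$$
We always take continuous versions. Centering after each backfitting step, as MLN do, changes the iterates only by constants.

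## 3. Asymptotics under high level conditions

Fix sets $\mathscr S_j\subset[0,1]$, possibly empty, on which uniform statements are wanted. All $L_2$ norms are with respect to Lebesgue measure. Let $\eta_n$ be the largest of
$$\|\hat V_{j,r}-V_{j,r}\|_2,\qquad \|\hat S_{jk}-S_{jk}\|_2,\qquad \sup_{x\in\mathscr S_j}\|\hat S_{jk}(x,\cdot)-S_{jk}(x,\cdot)\|_2$$
over $0\le r\le3$ and $j\ne k$. The errors enter through
$$\rho_n=\|\hat R[\varepsilon]\|_2,\qquad \omega_n=\max_j\sup_g|P_n[\varepsilon g(X_j)]|,$$
where $g$ ranges over functions bounded by 1 with Lipschitz constant at most 1.

**(A1)** $\eta_n=o_P(1)$, and $\inf_{x\in[0,1]}\lambda_{\min}\{\hat M_j(x)-M_j(x)\}\ge-o_P(1)$ for each $j$.

**(A2)** $(\eta_n+h^{1/2})\rho_n+\omega_n=o_P(h^2)$.

The eigenvalue condition in (A1) is one-sided. It allows a slowly mixing design to overpopulate some windows, as long as no window is depleted.

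**THEOREM 1** (Convergence of backfitting). *Assume (S1)–(S3) and (A1). There are constants $C<\infty$ and $\gamma<1$ such that the following holds with probability tending to one. Equation (2) has a solution, which is unique modulo $\mathscr N$. For every starting value $f^{[0]}\in\mathscr H$, the result $f^{[r]}$ of $r$ cycles satisfies*
$$\operatorname{dist}(f^{[r]}-\tilde f,\mathscr N)\le C\gamma^r\operatorname{dist}(f^{[0]}-\tilde f,\mathscr N). \tag{4}$$

**THEOREM 2** (Oracle expansion). *Assume (S1)–(S3), (A1) and (A2). Then, for each $j$,*
$$\|\tilde m_j-\ddot m_j\|_2+\sup_{x\in\mathscr S_j}|\tilde m_j(x)-\ddot m_j(x)|=o_P(n^{-2/5}). \tag{5}$$

## 4. Verification of the conditions for mixing sequences

The next two conditions are used only where stated.

**(C1)** For some $l_0$, the pairs $(X^0,X^l)$, $l\ge l_0$, have uniformly bounded densities on $[0,1]^{2d}$.

**(C2)** $E\varepsilon^2<\infty$ and $E[\varepsilon^i\mid X^i,(X^l,Y^l)_{l<i}]=0$.

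**THEOREM 3.** *Assume (S1)–(S3). Condition (A1), and hence the conclusion of Theorem 1, holds in each of the following cases:*

*(a) $\alpha(l)=o(l^{-1/4})$, and the sets $\mathscr S_j$ are empty;*

*(b) $\alpha(l)=o(l^{-3/7})$, and $\mathscr S_j=[0,1]$;*

*(c) (C1) holds, $\alpha(l)\to0$ at any rate, and the sets $\mathscr S_j$ are finite.*

*If (C2) also holds, then (A2) and (5) hold in each case.*

We do not claim that the exponent $3/7$ in (b) is sharp.

For general errors, dependence and tails must be considered together. For $0<u<1$ let
$$\alpha^{-1}(u)=\min\{l\ge1:\alpha(l)\le u\},\qquad Q(u)=\inf\{t:\Pr(1+|\varepsilon|>t)\le u\}.$$

**THEOREM 4** (Uniform oracle property). *Assume (S1)–(S3) and*
$$u^3\,\{\alpha^{-1}(u)\}^2\,Q(u)^5\to0\qquad\text{as }u\downarrow0. \tag{6}$$
*Then (A1) and (A2) hold with $\mathscr S_j=[0,1]$. In particular,*
$$\max_j\sup_{0\le x\le1}|\tilde m_j(x)-\ddot m_j(x)|=o_P(n^{-2/5}).$$

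This theorem needs neither densities of lagged pairs nor bounds on conditional moments. For bounded errors, (6) says that $\alpha(l)=o(l^{-2/3})$. If $E|\varepsilon|^\theta<\infty$, then $Q(u)=o(u^{-1/\theta})$, so (6) holds when $\alpha(l)=O(l^{-a})$ and $2/a+5/\theta\le3$.

For the limit distribution, fix $x_1,\dots,x_d\in(0,1)$.

**(C3)** For some $\theta>2$, the functions $E[|\varepsilon|^\theta\mid X_j=\cdot\,,X\in[0,1]^d]$ are bounded. Also, $\sigma_j^2(\cdot)=E[\varepsilon^2\mid X_j=\cdot\,,X\in[0,1]^d]$ is continuous at $x_j$.

**(C4)** There is a constant $C$ such that, for all $l\ge1$, all $j,k$ and all intervals $I,I'$,
$$E[|\varepsilon^0\varepsilon^l|\,\mathbf 1(X_j^0\in I,X_k^l\in I')]\le C|I||I'| .$$

**THEOREM 5** (Normal limit). *Assume (S1)–(S3), (C3), and one of the following:*

*(a) (C1) and (C2) hold, and $\alpha(l)\to0$ at any rate;*

*(b) (C4) holds, and $\alpha(l)=o(l^{-a(\theta)})$.*

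*Put $\hat\nu_j=\int m_j\hat p_j$. Then the variables*
$$n^{2/5}\{\tilde m_j(x_j)-m_j(x_j)+\hat\nu_j\},\qquad j=1,\dots,d,$$
*converge jointly in distribution to independent normal variables whose means and variances are, respectively,*
$$\frac{c_h^2\mu_2}2\Big\{m_j''(x_j)-\frac{\int m_j''q_j}{\int q_j}\Big\}\qquad\text{and}\qquad\frac{\sigma_j^2(x_j)\int K^2}{c_h\,q_j(x_j)} .$$
*If $\alpha(l)=o(l^{-2/3})$, and in particular in case (b), $\hat\nu_j$ may be replaced by the constant $\nu_{n,j}=\int m_jV_{j,0}/\int V_{j,0}$.*

With $\nu_{n,j}$ this is the componentwise limit of MLN, who normalize by $nP1$ instead of $n$. Their conditions (B3) and (B5) give the moment bounds in (C3) and (C4), and their (B6) implies the rate in (b) for some admissible $\theta$. So for nonnegative kernels and continuous conditional variances, their (B7) can be deleted. The exponent $(2\theta-2)/(\theta-2)$ is familiar from kernel regression [Masry (1996a)]. It diverges as $\theta\downarrow2$, whereas $a(\theta)\le4$.

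Case (a) is designed for additive autoregressions, where $X^i=(Y^{i-1},\dots,Y^{i-d})$. There (C1) holds with $l_0=d$ whenever the conditional density of $Y^i$ given the past is bounded. A stationary aperiodic Harris chain is strongly mixing [Athreya and Pantula (1986)], so for such chains no rate of ergodicity has to be checked. The random centering $\hat\nu_j$ does not depend on $x_j$ and does not affect the shape of the curve.

## 5. Sharpness of the conditions

**THEOREM 6.** *Fix $d\ge2$, and a kernel and bandwidths satisfying (S1). Each of the following processes can be chosen stationary and satisfying (S2) and (S3), with all $m_j=0$.*

*(a) There is a process with $X^i$ uniform on the cube and $\alpha(l)\le l^{-1/4}$ for which, along a subsequence, the minimizer of (1) fails to be unique modulo $\mathscr N$ with probability bounded away from zero.*

*(b) Let $\bar\alpha$ be a nonincreasing null sequence, and let $\bar Q\ge2$ be nonincreasing and integrable on $(0,1)$. Suppose that $(\bar\alpha,\bar Q)$ violates (6). Then there is a process with $\alpha\le\bar\alpha$, $Q\le\bar Q$ and i.i.d. covariates such that, for every $x\ne1/2$, the difference $\tilde m_1(x)-\ddot m_1(x)$ is not $o_P(n^{-2/5})$.*

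*(c) For every $\theta>2$ and $x_1,\dots,x_d\in(0,1)$ there is a process satisfying (C1), (C3), (C4) and $\alpha(l)=O(l^{-a(\theta)})$ for which the conclusion of Theorem 5 fails.*

Thus (6) is necessary and sufficient among conditions stated through bounds on $\alpha$ and $Q$. Part (a) also shows that (C1) cannot be dropped from Theorem 3(c), and part (c) shows that (C2) cannot be dropped from Theorem 5(a).

All three examples use rare, long bursts. They are in the tradition of the counterexamples to the central limit theorem for mixing sequences in Doukhan, Massart and Rio (1994) and Bradley (1997).

## APPENDIX

The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is taken large. We use the following inequality of Merlevède, Peligrad and Utev (1997), whose bounded case is due to Dehling and Philipp (1982). Let $\xi,\xi'$ be square integrable random elements of a separable Hilbert space, measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$. Then
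$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le C\int_0^\alpha Q_{\|\xi\|}(s)\,Q_{\|\xi'\|}(s)\,ds . \tag{7}$$
Here $Q_W$ is the upper quantile function of $W$, and $C$ is universal.

In Lemmas 1 and 2, $\xi^i=\Psi_n(X^i,Y^i)$ takes values in a separable Hilbert space, and $\bar\xi=n^{-1}\sum_{i=1}^n\xi^i$. Both $\Psi_n$ and the space may depend on $n$.

**LEMMA 1.** *Let $0<\kappa<1/2$. Suppose that $\|\xi^0\|\le W$, where $W$ does not depend on $n$, and that*
$$\varphi(s):=s^{1-\kappa}\{\alpha^{-1}(s)\}^\kappa Q_W(s)\to0\qquad\text{as }s\downarrow0 .$$
*Then $E\|\bar\xi-E\xi^0\|=o(n^{-\kappa})$. For constant $W$, it suffices that $\alpha(l)=o(l^{-\kappa/(1-\kappa)})$.*

PROOF. Let $L=\min\{l\ge1:\alpha(l)\le l/n\}$, $u=L/n$ and $\tau=Q_W(u)$. Then $u\to0$, and $\alpha^{-1}(s)\le L$ for $s\ge u$. Also $\alpha^{-1}(s)\ge L$ for $s\le u/2$, because $\alpha(L-1)>u/2$ when $L\ge2$. Hence
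$$u\tau\le\int_0^uQ_W\le2\int_0^{u/2}\varphi(s)s^{\kappa-1}L^{-\kappa}\,ds=o(n^{-\kappa}). \tag{8}$$
Since $E[W\mathbf 1(W>\tau)]\le\int_0^uQ_W$, we may replace $\xi^i$ by $\xi^i\mathbf 1(\|\xi^i\|\le\tau)$.

Let $U_b$ be the sums of the centered truncated variables over consecutive blocks of length $L$, the last block possibly shorter. Let $\mathscr F_b$ be generated by the observations up to the end of block $b$, and be trivial for $b\le0$. Put $U_b^*=E[U_b\mid\mathscr F_{b-2}]$. Apply (7) to the unit vector in the direction of $U_b^*$ and each summand of $U_b$. This gives $E\|U_b^*\|\le CL\tau\alpha(L)\le CL\tau u$. By (8), $\sum_bE\|U_b^*\|=o(n^{1-\kappa})$.

The variables $U_b-U_b^*$ with $b$ of a given parity are orthogonal. Using (7) within each block, we get
$$E\Big\|\sum_b(U_b-U_b^*)\Big\|^2\le Cn\int_0^1(\alpha^{-1}\wedge L)(Q_W\wedge\tau)^2 .$$
The integral over $(0,u)$ is at most $uL\tau^2=n(u\tau)^2=o(n^{1-2\kappa})$. The integral over $(u,1)$ is at most
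$$L^{1-2\kappa}\int_u^1\varphi(s)^2s^{2\kappa-2}\,ds=o\{(L/u)^{1-2\kappa}\}=o(n^{1-2\kappa}).$$
So this sum is also $o(n^{1-\kappa})$ in mean. □

**LEMMA 2.** *If $E\|\xi^0\|^2=o(n)$ and $E\langle\xi^0,\xi^l\rangle\le C$ for all $l\ge l_0$, then $E\|\bar\xi-E\xi^0\|\to0$.*

PROOF. Divide the sample into a fixed number $B$ of blocks of nearly equal length. Each block average has second moment at most $C+o(1)$. Replace a block average by zero if its norm exceeds $\tau$. This changes $\bar\xi-E\xi^0$ by at most $C/\tau$ in mean. By (7), the resulting average has variance at most $C\tau^2\{B^{-1}+\alpha(\lfloor n/B\rfloor)\}$. Let $n$, then $B$, then $\tau$ tend to infinity. □

A union bound would prove the next lemma only under a mixing rate. The proof instead follows a smoothed maximum through dyadic scales.

**LEMMA 3** (A uniform law without a mixing rate). *For each $n$, let $\zeta_1,\dots,\zeta_N$ be a stationary sequence of centered random vectors in $[-1,1]^m$. Suppose that, for every $b$, the strong mixing coefficient between $(\zeta_1,\dots,\zeta_b)$ and $(\zeta_{b+1},\dots,\zeta_N)$ is at most $\alpha_n$. If $N\to\infty$, $\alpha_n\to0$ and $\log m=O(\log N)$, then*
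$$E\max_{z\le m}\Big\{\frac1N\sum_{b=1}^N\zeta_b(z)\Big\}_+\to0 .$$

PROOF. Fix $\delta\in(0,1)$, and put $\Lambda=\delta^{-1}\log(2m)$ and $Z_0=2me^{\Lambda\delta}=e^{2\Lambda\delta}$. For an interval $I$ of indices, let $a_I$ be the average of the $\zeta_b$ over $I$, and set
$$Z_I=\sum_z\exp\{\Lambda a_I(z)\},\qquad F_I=\log\max(Z_I,Z_0),\qquad U_I(z)=\frac{\exp\{\Lambda a_I(z)/2\}}{Z_I^{1/2}} .$$
Then $0\le F_I\le2\Lambda$, and $U_I$ is a Euclidean unit vector. If $Z_I\le Z_0$, then $\max_za_I(z)\le2\delta$.

Let $I$ have halves $I',I''$ of length $\ell\ge N^{1/3}$. The coordinates at which both $a_{I'}$ and $a_{I''}$ are at most $\delta$ contribute at most $Z_0/2$ to $Z_I$. Therefore
$$Z_I\le Z_0/2+\Gamma\,(Z_{I'}Z_{I''})^{1/2}, \tag{9}$$
where, with indicators acting coordinatewise,
$$\Gamma=\langle U_{I'}\mathbf 1(a_{I'}>\delta),U_{I''}\rangle+\langle U_{I'},U_{I''}\mathbf 1(a_{I''}>\delta)\rangle .$$
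The Cauchy–Schwarz and Chebyshev inequalities, with (7), give
$$\big\|E[U_{I'}\mathbf 1(a_{I'}>\delta)]\big\|^2\le\sum_zE[U_{I'}(z)^2]\Pr\{a_{I'}(z)>\delta\}\le C\delta^{-2}(\ell^{-1}+\alpha_n),$$
and the same bound holds for $I''$. Applying (7) in $\mathbb R^m$ now shows that $E\Gamma\le\gamma_n$, where $\gamma_n\to0$ does not depend on $\ell$.

If $Z_I>Z_0$, then (9) gives $F_I\le(F_{I'}+F_{I''})/2+\log(2\Gamma)$. Otherwise $F_I=\log Z_0\le(F_{I'}+F_{I''})/2$. For every $t>0$ we have $\log(2\Gamma)\le-t+2e^t\Gamma$. By stationarity,
$$t\Pr(Z_I>Z_0)\le EF_{I'}-EF_I+2e^t\gamma_n .$$

Sum this over the powers of two $\ell$ in $[N^{1/3},N^{2/3}]$. There are $J\ge c\log N$ of them, and the expectations telescope. Thus
$$\min_\ell\Pr(Z_I>Z_0)\le t^{-1}(2\Lambda/J+2e^t\gamma_n).$$
Since $\Lambda/J$ is bounded and $t$ is arbitrary, this minimum tends to zero. For the minimizing $\ell$, $E\max_z\{a_I(z)\}_+\le2\delta+o(1)$. Finally, divide $\{1,\dots,N\}$ into intervals of length $2\ell$ and a remainder of length $o(N)$. By convexity the same bound holds for the full average, and $\delta$ is arbitrary. □

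For continuous $f\in\mathscr H$, let $\|f\|_*=\|f\|_2+\max_j\sup_{\mathscr S_j}|f_j|$. Put
$$g_{jku}(y)=\frac{q_{jk}(u,y)}{q_k(y)},\qquad g^h_{jku}(s)=\int K_h(y,s)g_{jku}(y)\,dy .$$
By (S2), the functions $g_{jku}$ are uniformly bounded and Lipschitz, and $g^h_{jku}=g_{jku}+O(h)$. The $g^h_{jku}$ are also uniformly Lipschitz, because $\int\partial_sK_h(y,s)\,dy=0$ and $|\partial_sK_h(y,s)|\le Ch^{-2}\mathbf 1(|y-s|\le h)$.

**LEMMA 4.** *Under (A1), the following hold with probability tending to one.*

*(i) $\hat M_j(x)\ge cI$ for all $j$ and $x$, and $\langle f,\hat Af\rangle\ge c\operatorname{dist}(f,\mathscr N)^2$ for all $f$.*

*(ii) For every continuous $f$ there is $\nu\in\mathscr N$ with $\|f-\nu\|_*\le C\|\hat Af\|_*$.*

*(iii) For all responses $z$,*
$$(\hat T\hat M^{-1}\hat R[z])_j(x)=\sum_{k\ne j}\int w(x,u)\,P_n[z\,g^h_{jku}(X_k)]\,du+r_j(x),$$
*where $\|r\|_*\le C(\eta_n+h)\|\hat R[z]\|_2$.*

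PROOF. At least half of each kernel window lies in $[0,1]$, so
$$\int_0^1K_h(x,u)v(x,u)v(x,u)^T\,du\ge cI . \tag{10}$$
Hence $M_j\ge cI$, and (A1) gives the first claim in (i).

Let $(U_j,U_j')$ be independent pairs, with $U_j$ uniform and $U_j'$ having conditional density $K_h(\cdot,U_j)$. Put $W_j=v(U_j',U_j)^Tf_j(U_j')$ and $c_j=EW_j$. Since $q\ge c$, (10) gives
$$\langle f,Af\rangle\ge cE\Big(\sum_jW_j\Big)^2\ge c\Big\{\Big(\sum_jc_j\Big)^2+\sum_j\|f_j-c_je\|_2^2\Big\}\ge c\operatorname{dist}(f,\mathscr N)^2 .$$
By (A1), $\hat A\ge A-o_P(1)I$. Since $\hat A$ is self-adjoint and vanishes on $\mathscr N$, (i) follows.

The kernels $S_{jk}$ are bounded. Therefore
$$\|Tf\|_*\le C\|f\|_1,\qquad\|(\hat T-T)f\|_*\le C\eta_n\|f\|_2,\qquad\|\hat Tf\|_*\le C\|f\|_2 . \tag{11}$$
Let $\nu$ be the projection of $f$ onto $\mathscr N$. By (i), $\|f-\nu\|_2\le C\|\hat Af\|_2$. The identity $f-\nu=\hat M^{-1}\{\hat Af-\hat T(f-\nu)\}$ then gives (ii).

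For (iii), note that $\|\hat M_j^{-1}-M_j^{-1}\|_2\le C\eta_n$. By (11) we may replace $\hat T\hat M^{-1}$ by $TM^{-1}$. Now
$$(TM^{-1}\hat R[z])_j(x)=\sum_{k\ne j}\int w(x,u)\int\Big[M_k(y)^{-1}\int w(y,s)q_k(s)g_{jku}(s)\,ds\Big]^T\hat R_k[z](y)\,dy\,du .$$
Because $\int w(y,s)q_k(s)\,ds=M_k(y)e$, the bracket equals $g_{jku}(y)e+O(h)$ uniformly. Finally, $\int g_{jku}\,e^T\hat R_k[z]=P_n[z\,g^h_{jku}(X_k)]$. □

**PROOF OF THEOREM 1.** We have $\hat R[Y]\perp\mathscr N$, so existence and uniqueness follow from Lemma 4(i).

Let $D$ and $D'$ be the errors $f-\tilde f$ before and after a cycle. Put $\Delta=D'-D$ and $\mathscr E(D)=\langle D,\hat AD\rangle$. Step $j$ minimizes $\mathscr E$ over the $j$th component and lowers it by $\langle\Delta_j,\hat M_j\Delta_j\rangle$. Hence $\mathscr E(D)-\mathscr E(D')\ge c\|\Delta\|_2^2$.

Just after step $j$, the $j$th equation in (2) holds exactly. It is disturbed afterwards only through $\hat T$, so $\|\hat AD'\|_2\le C\|\Delta\|_2$. By Lemma 4(i),
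$$\mathscr E(D')\le C\|\hat AD'\|_2^2\le C\|\Delta\|_2^2\le C\{\mathscr E(D)-\mathscr E(D')\}.$$
Thus $\mathscr E$ contracts by a fixed factor in each cycle. The map $D\mapsto\Delta$ has bounded norm and vanishes on $\mathscr N$, so also $\mathscr E(D')\le C\operatorname{dist}(D,\mathscr N)^2$. Use this bound for the first cycle, the contraction for the others, and Lemma 4(i) at the end. This proves (4). □

**PROOF OF THEOREM 2.** Put $f_j^*=(m_j+h^2\mu_2m_j''/2,\ hm_j')^T$. Uniformly for $|u-x|\le h$,
$$m_j(u)-v(x,u)^Tf_j^*(x)=\frac{h^2}2m_j''(x)\Big\{\Big(\frac{u-x}h\Big)^2-\mu_2\Big\}+o(h^2). \tag{12}$$
Therefore $\ddot f-f^*=\hat M^{-1}(\hat R[\varepsilon]+\hat\beta)$, where
$$\hat\beta_j=\frac{h^2}2m_j''\,\big(\hat V_{j,2}-\mu_2\hat V_{j,0},\ \hat V_{j,3}-\mu_2\hat V_{j,1}\big)^T+o(h^2)\hat V_{j,0}. \tag{13}$$
The functions $V_{j,r}$ are bounded, and equal $\mu_rq_j+O(h)$ on $[2h,1-2h]$. Hence $\|\hat\beta\|_2=o_P(h^2)$.

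Let $b_k(u)=m_k(u)-\int w(y,u)^Tf_k^*(y)\,dy$. By (12), $b_k$ is uniformly $o(h^2)$ on $[h,1-h]$ and $O(h^2)$ elsewhere. So $|b_k(u)|\le\int K_h(y,u)B(y)\,dy$ for a function
$$B(y)=o(h^2)+Ch^2\mathbf 1(y\notin[2h,1-2h]),$$
which has $\|B\|_2=o(h^2)$.

Subtracting $\hat A\ddot f$ from (2) gives
$$\{\hat A(\tilde f-\ddot f)\}_j=\sum_{k\ne j}\hat R_j[b_k(X_k)]-\{\hat T\hat M^{-1}(\hat R[\varepsilon]+\hat\beta)\}_j . \tag{14}$$
We have $|\hat R_j[b_k(X_k)](x)|\le C\|\hat S_{jk}(x,\cdot)\|_2\|B\|_2$, so the first term has $\|\cdot\|_*$ norm $o_P(h^2)$. The same holds for the term with $\hat\beta$ by (11), and for the term with $\hat R[\varepsilon]$ by Lemma 4(iii) and (A2).

Lemma 4(ii) now gives $\|\tilde f-\ddot f-\nu\|_*=o_P(h^2)$ for some $\nu\in\mathscr N$. The centering in (3) removes $\nu$, and $\|\hat p_j\|_2=O_P(1)$. This proves (5). □

**PROOFS OF THEOREMS 3 AND 4.** For absolutely continuous $g$ on $[0,1]$ with values in a Hilbert space,
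$$\sup_x\|g(x)\|^2\le C\int_0^1\big(h^{-1}\|g\|^2+h\|g'\|^2\big).$$
The integral defines a Hilbert norm. In this norm the summands of $\hat V_{j,r}$ are bounded by $Ch^{-1}$, and those of the $L_2$-valued function $x\mapsto\hat S_{jk}(x,\cdot)$ by $Ch^{-3/2}$. In $L_2([0,1]^2)$ the summands of $\hat S_{jk}$ are bounded by $Ch^{-1}$. Whenever Lemma 1 applies with exponent $\kappa$ and constant $W$, we obtain
$$\begin{aligned}\sup_x|\hat V_{j,r}-V_{j,r}|+\|\hat S_{jk}-S_{jk}\|_2&=o_P(n^{-\kappa}h^{-1}),\\ \sup_x\|\hat S_{jk}(x,\cdot)-S_{jk}(x,\cdot)\|_2&=o_P(n^{-\kappa}h^{-3/2}).\end{aligned} \tag{15}$$
The choices $\kappa=1/5$ and $\kappa=3/10$ give (A1) in cases (a) and (b) of Theorem 3.

By (S3), $\hat R[\varepsilon]$ is an average of centered elements of $\mathscr H$ with norms at most $Ch^{-1/2}|\varepsilon^i|$. Let $H^1$ be the Sobolev space on $[0,1]$. The functionals $g\mapsto\varepsilon^ig(X_j^i)$ are centered elements of its dual, with norms at most $C|\varepsilon^i|$. The norms of their averages, $j\le d$, bound $\omega_n$ up to a constant.

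Under (C2), orthogonality gives $\rho_n=O_P(h^2)$ and $\omega_n=O_P(n^{-1/2})$. So (A1) implies (A2), which is the last claim of Theorem 3.

Under (6), Lemma 1 applies with $\kappa=2/5$, both for $W=1+|\varepsilon|$ and for $W=1$. With $\mathscr S_j=[0,1]$ we get
$$\eta_n=o_P(h^{1/2}),\qquad\rho_n=o_P(h^{3/2}),\qquad\omega_n=o_P(h^2).$$
Together with the first line of (15), this proves Theorem 4.

It remains to treat case (c) of Theorem 3. Consider $\hat V_{j,r}$ and $\hat S_{jk}$ as elements of $L_2$, and $\hat V_{j,r}(x)$ and $\hat S_{jk}(x,\cdot)$ at a fixed $x$. In each case the summands satisfy $E\|\xi^0\|^2\le Ch^{-2}=o(n)$, and (C1) gives $E\langle\xi^0,\xi^l\rangle\le C$ for $l\ge l_0$. Lemma 2 yields
$$\eta_n=o_P(1),\qquad\hat V_{j,r}(x)-V_{j,r}(x)=o_P(1)\quad\text{for each fixed }x. \tag{16}$$

For the eigenvalue condition we need $P_ng\ge Pg-o_P(1)$, uniformly over the nonnegative functions
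$$g=K_h(x,X_j)\{a^Tv(x,X_j)\}^2\,\mathbf 1(X\in[0,1]^d),\qquad x\in[0,1],\ |a|=1 .$$
They are Lipschitz in $(x,a)$ with constant $Ch^{-2}$. So it suffices to consider a grid of mesh $1/n$, which has $O(n^2)$ points.

Divide the sample into blocks of length $\ell=\lfloor n^{1/2}\rfloor$, and let $G_b$ be the average of $g$ over block $b$. By (C1), $EG_b^2\le C+C/(\ell h)\le C$. Hence $E(G_b\wedge\tau)\ge Pg-C/\tau$ for every $\tau>0$.

Apply Lemma 3 to the vectors $\tau^{-1}\{E(G_b\wedge\tau)-G_b\wedge\tau\}$, indexed by the grid. Do this separately for even and for odd $b$, with $\alpha_n=\alpha(\ell)$. Since $g\ge0$, an incomplete last block may be discarded. We obtain $P_ng\ge Pg-C/\tau-o_P(1)$ uniformly over the grid. As $\tau$ is arbitrary, (A1) follows. □

**PROOF OF THEOREM 5.** In case (a), Theorem 3(c) gives (A1) and (A2) with $\mathscr S_j=\{x_j\}$. In case (b), Theorem 4 gives them, because $2/a(\theta)+5/\theta<3$. By (16) or (15), $\hat V_{j,r}(x_j)\to\mu_rq_j(x_j)$ in probability. So $\hat\beta_j(x_j)=o_P(h^2)$ by (13).

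Next, $\hat V_{j,0}\,e^T\hat M_j^{-1}=e^T-(0,\hat V_{j,1})\hat M_j^{-1}$ and $\|\hat V_{j,1}\|_2\le\eta_n+Ch^{1/2}$. By (A2),
$$\int\hat V_{j,0}\,e^T\hat M_j^{-1}\hat R_j[\varepsilon]=P_n\varepsilon+O_P\{(\eta_n+h^{1/2})\rho_n\}=o_P(h^2).$$
Insert $\ddot f=f^*+\hat M^{-1}(\hat R[\varepsilon]+\hat\beta)$ in (3) and use Theorem 2. Provided that $\hat R_j[\varepsilon](x_j)=O_P(h^2)$, we get
$$\tilde m_j(x_j)-m_j(x_j)+\hat\nu_j=\frac{h^2\mu_2}2\Big\{m_j''(x_j)-\frac{\int m_j''q_j}{\int q_j}\Big\}+\frac{e^T\hat R_j[\varepsilon](x_j)}{q_j(x_j)}+o_P(h^2). \tag{17}$$
Also, $\hat\nu_j$ is a ratio of averages of bounded variables. If $\alpha(l)=o(l^{-2/3})$, Lemma 1 gives $\hat\nu_j-\nu_{n,j}=o_P(h^2)$.

Let $G_1,\dots,G_d$ be bounded functions vanishing outside $[-1,1]$, and put
$$Z_i=h^{-1/2}\varepsilon^i\sum_jG_j\Big(\frac{X_j^i-x_j}h\Big),\qquad s^2=\sum_j\sigma_j^2(x_j)q_j(x_j)\int G_j^2 .$$
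We show that $n^{-1/2}\sum_iZ_i\Rightarrow N(0,s^2)$. Taking for $G_j(t)$ linear combinations of $K(t)$ and $tK(t)$ then proves both the proviso and the theorem.

We have $EZ_i=0$ and $EZ_i^2\to s^2$, since Hölder's inequality bounds the cross terms by $Ch^{1-2/\theta}$. Write $Z_i=Z_i'+Z_i''$ with $Z_i'=Z_i\mathbf 1(|\varepsilon^i|\le\tau)$. By (C3),
$$|Z_i'|\le C\tau h^{-1/2},\qquad E(Z_i'')^2\le C\tau^{2-\theta}. \tag{18}$$

*Case (a).* For fixed $\tau$, Lemma 2 applies to $(Z_i')^2$. With (18), this gives $n^{-1}\sum_iZ_i^2\to s^2$ in probability. The bounds (18) also give $n^{-1}E\max_iZ_i^2\to0$. For a martingale difference array these two properties imply the normal limit [McLeish (1974)].

*Case (b).* We use Bernstein's blocks, as in Robinson (1983) and Masry (1996a). By (C3), (C4) and (7), for $l\ge1$,
$$|\operatorname{cov}(Z_0,Z_l)|+|\operatorname{cov}(Z_0'',Z_l'')|\le c_l:=C\min\{h,\ h^{2/\theta-1}\alpha(l)^{1-2/\theta}\}. \tag{19}$$
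We claim that there are integers $L,L'$ with
$$L'=o(L),\qquad L=o(n^{2/5}),\qquad\frac nL\,\alpha(L')\to0,\qquad\sum_{l=1}^Lc_l\to0 .$$

If $\theta\le3$, take $L=\lceil\delta_n/h\rceil$ and $L'=\lceil\delta_n^2/h\rceil$. Since $\alpha(l)=o(l^{-4})$, all four properties hold when $\delta_n\to0$ slowly enough.

If $\theta>3$, take $L=\lceil n^{3/8}\rceil$ and $L'=\lceil n^{1/3}\rceil$. The third property holds because $a(\theta)>2$. For the fourth, the lags $l\le\delta/h$ contribute at most $C\delta$. For fixed $\delta$ the other lags contribute $o(1)$, since $\alpha(l)^{1-2/\theta}=o(l^{-2+2/\theta})$.

Divide the sample into alternating blocks of lengths $L$ and $L'$. The remainder has variance $O(L)=o(n)$. By repeated use of (7), the characteristic function of the sum over the long blocks differs from that for independent blocks by at most $C(n/L)\alpha(L')$. The same is true for the short blocks. For independent short blocks the total variance is $O(nL'/L)=o(n)$, so the short blocks are negligible.

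A long block sum $U$ has variance $L\{s^2+o(1)\}$. The centered sum of its terms $Z_i'$ is at most $C\tau Lh^{-1/2}=o(n^{1/2})$. Thus for $\delta>0$ and large $n$, (18) and (19) give
$$E[U^2\mathbf 1(|U|>\delta n^{1/2})]\le4\operatorname{var}\Big(\sum_{i=1}^LZ_i''\Big)\le L\{C\tau^{2-\theta}+o(1)\}.$$
As $\tau$ is arbitrary, Lindeberg's condition holds. □

**PROOF OF THEOREM 6.** The three examples share one construction. Choose integers $1\le\ell_1\le\ell_2\le\cdots$ and positive numbers $u_s$ with $u_1\le1/4$ and $u_{s+1}\le u_s/2$. Put $p_s=u_s/(4\ell_s)$.

Independently at each $t\in\mathbb Z$, place at most one mark, of level $s$ with probability $p_s$, and give it an independent symmetric sign. A mark of level $s$ at $t$ *covers* the times $t,\dots,t+\ell_s-1$. A covered time is *governed* by the covering mark of highest level, the latest one in case of a tie. Given the marks, the observations are independent, with laws that depend only on the level and sign of the governing mark. The process is stationary, and it has the following three properties.

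First, by a union bound, the probability $\pi_s$ that a given time is governed at level $s$ lies in $[u_s/8,u_s/4]$.

Second, with $\max\emptyset=0$,
$$\alpha(l)\le\max\{u_s:\ell_s>l\}. \tag{20}$$
To see this, recompute the observations at times $i\ge l$ after deleting all marks at times $t\le0$. The result is independent of the past. It differs from the original with probability at most $\sum_{\ell_s>l}\ell_sp_s$, and $\alpha(l)$ is at most twice this probability.

Third, call a mark *clean* if it governs all the times it covers and these lie in $\{1,\dots,n\}$. A mark of level $s$ overlaps another of level at least $s$ with probability at most $u_s$. So for $n\ge2\ell_s$, the number $N_s$ of clean marks of level $s$ satisfies $EN_s\ge np_s/4$ and $EN_s^2\le np_s+(np_s)^2$. If $np_s$ is bounded away from zero, the Paley–Zygmund inequality gives
$$\Pr(N_s\ge np_s/8)\ge c . \tag{21}$$

*Part (a).* Take $u_s=4^{-s}$ and $\ell_s=u_s^{-4}$, so that $\alpha(l)\le l^{-1/4}$ by (20). Choose disjoint intervals $J_s\subset[0,1]$ of lengths $\pi_s$. Let $X_1^i$ be uniform on $J_s$ if $i$ is governed at level $s$, and uniform on $[0,1]\setminus\bigcup_sJ_s$ if $i$ is not covered. Let the other coordinates be independent and uniform, and the errors i.i.d. standard normal. Then $X^i$ is uniform on the cube.

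Take $n=\lceil Cu_s^{-5}\rceil$, with $C$ so large that $h\le\pi_s/4$. Then $np_s$ is bounded. So with probability at least $c$, no mark of level $s$ covers a sample time. On this event $J_s$ contains no observation, and (1) does not depend on the values of $f_1$ on the middle half of $J_s$.

*Part (b).* Choose the $u_s$ so that $u_s^3\ell_s^2\bar Q(u_s)^5\ge c$, where $\ell_s=\bar\alpha^{-1}(u_s)$. Let $\phi(x)=2x-1$. Let the $X^i$ be i.i.d. and independent of the marks, with density $1+\phi(x_1)\phi(x_2)/2$ on the cube.

Put $H_s=\bar Q(u_s)-1$. At a time governed at level $s$, let $\varepsilon^i=\pm H_s\operatorname{sign}\phi(X_2^i)$, with the sign of the mark. At other times let $\varepsilon^i=0$. Then $\alpha\le\bar\alpha$ by (20). Also $Q\le\bar Q$, since
$$\Pr\{1+|\varepsilon|>\bar Q(u)\}\le\sum_{u_s<u}\pi_s\le u .$$

Take $n=\lceil1/p_s\rceil$ and put $\lambda=\ell_s/n$. The choice of $u_s$ gives $H_s\lambda\ge cn^{-2/5}$. By (21), a clean mark of level $s$ exists with probability at least $c$. Let $z^i=\operatorname{sign}\phi(X_2^i)$ at the times covered by the first such mark, and $z^i=0$ elsewhere. We compute $D=\tilde f-\ddot f$ for the responses $z$.

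Take $\mathscr S_j=[0,1]$. The design is i.i.d., so (15) holds with $\kappa=2/5$ and $\eta_n=o_P(h^{1/2})$. Moreover $\|\hat R[z]\|_2\le C\lambda h^{-1/2}$. Put $\zeta_k=P_n[z\phi(X_k)]$. By (14) and Lemma 4(iii), uniformly in $x$,
$$(\hat AD)_j(x)=-\int w(x,u)\{(d-1)P_nz+\chi_j\phi(u)\}\,du+o_P(\lambda),$$
where $\chi_1=\zeta_2/2$, $\chi_2=\zeta_1/2$, and $\chi_j=0$ for $j\ge3$.

We have $E[\phi(X_2)\mid X_1]=\phi(X_1)/6$, and symmetrically. Hence the leading term equals $Af$ for $f_j=(a_j+b_j\phi,\ 2hb_j)^T$, where $a_j=-(1-1/d)P_nz$, $b_j=0$ for $j\ge3$, and
$$b_1+b_2/6=-\zeta_2/2,\qquad b_2+b_1/6=-\zeta_1/2 .$$
All these coefficients are $O(\lambda)$, so $\|(\hat A-A)f\|_*=o_P(\lambda)$ by (15). Lemma 4(ii) and $\int\phi\,\hat p_1=o_P(1)$ now give, for the responses $z$,
$$\tilde m_1(x)-\ddot m_1(x)=-\tfrac{18}{35}(\zeta_2-\zeta_1/6)\,\phi(x)+o_P(\lambda).$$

Here $|\zeta_1|\le\lambda$. Given the marks, $\zeta_2/\lambda$ lies in $[0,1]$ and has mean $1/2$, so it is at least $1/4$ with probability at least $1/3$. For $x\ne1/2$, the last display is therefore at least $c\lambda$ in absolute value with probability at least $c$.

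The actual errors are $\pm H_sz$ plus a vector that does not involve the sign of this mark. The difference $\tilde m_1(x)-\ddot m_1(x)$ is linear in the errors. On the event just described, at least one of the two signs therefore makes it at least $cH_s\lambda\ge cn^{-2/5}$ in absolute value.

*Part (c).* The example for $\theta=3$ also serves for $\theta<3$. So let $\theta\ge3$ and $a=a(\theta)=2+2/(\theta-2)$. Choose $[t_1,t_2]\subset(0,1)$ on which $K\ge c$. Take a rapidly increasing sequence $n_s$, write $h_s=h(n_s)$, and put
$$u_s=h_s^a,\qquad\ell_s=\lceil1/h_s\rceil,\qquad H_s=h_s^{-1/(\theta-2)},\qquad J_s=x_1+h_s[t_1,t_2].$$
We may assume that the $J_s$ are disjoint subsets of $[0,1]$ and that $\sum_sh_s<\infty$. By (20), $\alpha(l)=O(l^{-a})$. Note that
$$u_sH_s^\theta=h_s,\qquad u_sH_s^2=h_s^2 . \tag{22}$$

Let $\epsilon^i$ be i.i.d. standard normal. At an uncovered time, $X^i$ is uniform and $\varepsilon^i=\epsilon^i$. At a time governed at level $s$, $X_1^i$ has the symmetric triangular density on $J_s$, the other coordinates are independent and uniform, and $\varepsilon^i=\epsilon^i\pm H_s$ with the sign of the mark.

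Condition (S2) holds because $\pi_sh_s^{-2}$ is bounded. By (22), the conditional moments of order $\theta$ are bounded. Also $\sigma_1^2$ equals $1+O(h_s)$ on $J_s$ and 1 off these intervals, and the other $\sigma_j^2$ are constant. So (C3) holds, with $\sigma_1^2(x_1)=1$.

For (C1) and (C4), put
$$\Omega^i(y)=1+\sum_sH_s\mathbf 1(i\text{ is governed at level }s)\{1+h_s^{-1}\mathbf 1(y\in J_s)\}.$$
By (22), $\sup_yE\,\Omega^i(y)^2<\infty$. By conditional independence, the densities in (C1), and the densities weighted by $|\varepsilon^0\varepsilon^l|$ in (C4), are at most $C\sup_{y,y'}E[\Omega^0(y)\Omega^l(y')]$. This is bounded by the Cauchy–Schwarz inequality.

Condition (6) holds, and the bounds $c_l$ in (19) satisfy $\sum_lc_l=O(1)$. Hence $\hat R_1[\varepsilon](x_1)=O_P(h^2)$, and (17) remains valid. Write
$$n^{2/5}e^T\hat R_1[\varepsilon](x_1)/q_1(x_1)=G+B,$$
where $G$ collects the terms $\epsilon^i$ and $B$ the terms $\pm H_s$. Given the design and the marks, $G$ is centered normal. By Lemma 1, its conditional variance converges in probability to the variance in Theorem 5. The conclusion of that theorem would therefore force the characteristic function of $B$ to tend to 1, that is, $B\to0$ in probability.

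Given the design and the positions and levels of the marks, $B$ is a linear combination of independent signs. For $n=n_s$, each clean mark of level $s$ has coefficient at least $cn^{-3/5}H_s\ell_s/h_s\ge cH_sh_s$. Since $np_s\asymp h_s^{a-4}\ge1$, (21) shows that with probability at least $c$ the squared coefficients sum to at least
$$c\,h_s^{a-4}H_s^2h_s^2=c .$$
The Paley–Zygmund inequality for sums of random signs gives $\Pr(|B|\ge c)\ge c$ along $n_s$. So the conclusion of Theorem 5 fails. □
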